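# A Square-Root Law for Relevance-Based Embeddings: Fixed Support Items versus Adaptive Search for Gaussian Rankers

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance-based embeddings retrieve candidates by scoring a query against a fixed set of support items with an expensive ranker. Adaptive methods, such as graph search, instead choose each ranker call after seeing the previous scores. We determine how much is lost by fixing the support items when the scores of a random query are jointly Gaussian, with arbitrary known mean and covariance. Suppose that a search over $M$ items sees the query only through $T$ ranker calls and returns $P$ candidates. We prove that, as $M\to\infty$, a fixed support set attains the same hit rate up to $o(1)$ with $M^{o(1)}(P+\sqrt{TM})$ calls, re-ranking included. The support items are those that the search visits on training queries. For $T\ge\log M$, the term $\sqrt{TM}$ is necessary in the worst case. For any fixed number $r$ of support rounds and $T,P=M^{o(1)}$, the worst-case cost is $M^{1/(r+1)+o(1)}$. The law extends to mixtures of $M^{o(1)}$ Gaussians and fails for general rankers. Its proof rests on a dimension-reduction theorem for convex sets in Gaussian space.

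## 1 Introduction

A retrieval system must find, for a query $q\in Q$, the $K$ items of a database $I$ with the largest scores $R(i,q)$. The ranker $R$ is typically a cross-encoder or a boosted ensemble, so only a small part of the $M=|I|$ items can be scored. The system therefore selects a list of candidates and re-ranks it with $R$.

Yadav et al. (2022) and Shevkunov et al. (2026) use the ranker itself to select the candidates. They score the query against a fixed set $S_I$ of support items and compute the list from the relevance vector $R(S_I,q)$. Shevkunov et al. call the resulting representations *relevance-based embeddings* (RBE). They prove that sufficiently large support sets approximate any continuous ranker on compact spaces. This does not bound the number of calls needed for a given hit rate. They name rates, support selection, and the combination with adaptive search as directions for further work.

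The alternative is to call the ranker during the search, as Morozov and Babenko (2019) do on a graph. Such methods can follow the query into a small part of the database, but they are sequential and harder to deploy. This raises a basic question: *if some adaptive search works well for a given ranker, how well must a fixed support set work?*

For arbitrary rankers there is no guarantee. One score can encode the address of the next item to inspect. Two adaptive calls then suffice, while a method with fixed support items needs $\Omega(M)$ calls (Section 3.5).

We answer the question for Gaussian rankers, the model in which linear prediction from the relevance vector is optimal in mean square. We assume nothing about the rank, spectrum or conditioning of the covariance, or about gaps between scores. Up to factors $M^{o(1)}$, any search with $T$ calls and $P$ candidates can be replaced by

$$LT\ \text{ fixed support items}\qquad\text{and}\qquad P+M/L\ \text{ candidates},$$

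for any $L\ge1$. With $r$ rounds of support items, $M/L$ becomes $M/L^r$. Lower bounds on trees show that these exponents cannot be improved.

The main difficulty is to show that Gaussian scores cannot serve as a chain of addresses. We do this by proving that, for a typical winning item, $M^{o(1)}$ linear measurements raise its probability of winning to $M^{-o(1)}$.

## 2 Related Work

**Retrieval from relevance vectors** was developed by Morozov and Babenko (2019), by Yadav et al. (2022) through the CUR decomposition, and by Shevkunov et al. (2026) through nonlinear embeddings. Yadav et al. (2023; 2024) select support items for each query in several rounds. To our knowledge, the hit rates of fixed and adaptive selection have so far been compared only experimentally.

The closest theoretical results concern **limited adaptivity in stochastic covering**. Agarwal et al. (2019) treat independent observations. For correlated observations with $s$ possible joint outcomes, Ghuge et al. (2021) show that $r$ rounds lose a factor of about $s^{1/r}$ against the optimal adaptive policy, and that this dependence on $s$ is necessary. Our bound has the same form. However, a Gaussian ranker has infinitely many outcomes, and our bound depends only on the number of items.

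For **Gaussian priors**, adaptivity does not help in linear estimation with a fixed number of observations (Traub et al., 1988). Finding the best item is not a linear problem. Batched Gaussian process optimization has minimax regret guarantees (Li and Scarlett, 2022), whereas we compare with an arbitrary search on the given distribution. Choosing observations by running an algorithm on posterior samples is the idea of Bayesian algorithm execution (Neiswanger et al., 2021; Cheng et al., 2024). Our selection rule is of this kind, and our contribution is its analysis.

Our geometric result belongs to the family of **junta theorems**. We use the combination of spectral truncation and hypercontractivity from Friedgut (1998). De et al. (2022; 2023) study a total influence for convex sets, of which our variance deficit is a centered version. A bound of Friedgut's type gives a dimension exponential in the influence. We need a subexponential dimension and can accept a subexponential multiplicative error. We also borrow the Gaussian width of a set of gradients from Eldan (2018), and conditioning on noisy linear measurements from stochastic localization (Eldan, 2013).

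## 3 The Square-Root Law

### 3.1 Preliminaries

Let the query $q$ be random, and write $X=R(I,q)\in\mathbb R^M$ and $X_S=R(S,q)$. The ranker is *Gaussian* if

$$X=\mu+\Sigma^{1/2}g,\qquad g\sim\gamma,$$

where $\gamma$ is the standard Gaussian measure. The mean $\mu$ and the covariance $\Sigma$ are known and arbitrary, and $\Sigma$ may be singular. Applying one known strictly increasing function to all scores changes nothing below.

A *$(T,P)$-search* is a possibly randomized procedure that makes at most $T$ ranker calls and returns a set $C$ of at most $P$ candidates. Each call may depend on all earlier answers. The procedure may use unlimited pre-processing, but it learns about the query only through its calls.

Let $\mathrm{Best}_K$ be the set of the $K$ highest-scoring items, with ties broken by a fixed order. The quality of a method is

$$\mathrm{HitRate}_K=\frac1K\,\mathbb E\,|C\cap\mathrm{Best}_K| .$$

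An *$r$-round method* makes its calls in $r$ batches, each chosen from the answers to earlier batches, and then returns candidates. Re-ranking the candidates is not counted as a round. RBE is the case $r=1$.

### 3.2 Selecting Support Items

Given a search, we select support items by replaying it on sampled queries.

**Algorithm 1 (replay selection).** The parameters are $r$, $N$ and $P'$.

1. Repeat $r$ times:
   - Draw $N$ independent score vectors from the law of $X$ given the scores observed so far.
   - Run the search on each of them.
   - Call the ranker, for the actual query, on every item called in any of these runs.
2. Return the $P'$ items with the largest conditional probability of belonging to $\mathrm{Best}_K$.

For $r=1$, the sampled vectors are training queries and the support set $S_I$ is built in pre-processing. The final probabilities form a vector $f_Q(R(S_I,q))$, so the method is an RBE with one-hot item embeddings.

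Our main result is the following (see Appendix A.2 for the proof).

**Theorem 3.1.** *For every integer $r\ge1$ and every $\varepsilon\in(0,1)$, there is $M_0$ with the following property. Take any Gaussian ranker on $M\ge M_0$ items, any $K\le M$, any $L\ge1$, and any $(T,P)$-search with $\mathrm{HitRate}_K=h$. Then Algorithm 1 with*

$$N=\lceil LM^{\varepsilon}\rceil,\qquad P'=\min\big\{M,\ \lfloor M^{\varepsilon}(P+M/L^r)\rfloor\big\}$$

*uses at most $NT$ support items per round and has $\mathrm{HitRate}_K\ge h-\varepsilon$.*

The threshold $M_0$ depends only on $r$ and $\varepsilon$. The hit rate is averaged over the samples, so for $r=1$ some deterministic support set attains it. We may assume $T\le M$. Taking $L=\sqrt{M/T}$ and replacing $\varepsilon$ by $\varepsilon/2$ gives the square-root law.

**Corollary 3.2.** *Let $\varepsilon\in(0,1)$ and let $M$ be large enough in terms of $\varepsilon$. For every Gaussian ranker, every $K$ and every $(T,P)$-search, there is a method with a fixed support set that loses at most $\varepsilon$ in $\mathrm{HitRate}_K$ and makes at most*

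$$M^{\varepsilon}\big(P+\sqrt{TM}\big)$$

*ranker calls per query, re-ranking included.*

Similarly, if $T,P=M^{o(1)}$, the choice $L=M^{1/(r+1)}$ gives an $r$-round method with $M^{1/(r+1)+o(1)}$ calls.

### 3.3 Lower Bound

No other choice of support items or embeddings improves these exponents (see Appendix A.3 for the proof).

**Theorem 3.3.** *Let $T\ge2$, $L$ and $M$ be powers of two with $L^rT\le M$, and assume $T\le L$ if $r\ge2$. For every $\varepsilon>0$, there is a Gaussian ranker on $M$ items such that:*

1. *some $(rT+2\log_2M,\,1)$-search has $\mathrm{HitRate}_1\ge1-\varepsilon$;*
2. *every $r$-round method with $m$ calls per round and $P'$ candidates has*

$$\mathrm{HitRate}_1\le\frac{rm}{LT}+\frac{P'L^r}{M}+\varepsilon .$$

For $r=1$, $T\ge\log M$ and $L$ of order $\sqrt{M/T}$, the search makes $O(T)$ calls, while hit rate $1/2$ with fixed support items requires $m+P'=\Omega(\sqrt{TM})$. For fixed $r$, $T=2$ and $L$ of order $M^{1/(r+1)}$, the search makes $O(\log M)$ calls, while $r$ rounds require $\Omega(M^{1/(r+1)})$.

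### 3.4 Low-Dimensional Certificates

The event that an item outranks a given set of items is a convex set $A$ in the space of $g$. For a probability measure $\nu$ on $\mathbb R^n$, define its relative entropy and its *variance deficit* by

$$H(\nu)=\mathrm{KL}(\nu\,\|\,\gamma),\qquad a(\nu)=\operatorname{tr}(\mathrm{Id}-\operatorname{Cov}\nu).$$

If $\nu$ is $\gamma$ conditioned on $A$, then $H(\nu)=\log(1/\gamma(A))$. For a subspace $W$ with orthogonal projection $\Pi_W$, let

$$F_W(x)=\mathbb P\big(\Pi_Wx+\Pi_{W^\perp}g\in A\big).$$

This is the probability of $A$ given the coordinates of $x$ in $W$. The following theorem is proved in Appendix A.1.

**Theorem 3.4.** *For every $\delta\in(0,1)$, there is $k_0$ such that the following holds for all $k\ge k_0$ and all $n$. Let $A\subset\mathbb R^n$ be convex, let $\nu$ be $\gamma$ conditioned on $A$, and suppose that $H(\nu)+a(\nu)\le k$. Then there is a subspace $W$ with*

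$$\dim W\le e^{\delta k}\qquad\text{and}\qquad\nu\{F_W\ge e^{-\delta k}\}\ge1-\delta .$$

In a partition into $M$ convex cells, the average of $H+a$ is at most $3\log M$. A typical cell therefore has such a subspace of dimension $M^{o(1)}$.

This explains Theorem 3.1. Stop the search when it has multiplied the probability of a cell by $L$. A run that is typical for this cell then appears about once in every $L$ replays. There is little to learn about a subspace of dimension $M^{o(1)}$, so after $LM^{o(1)}$ replays one more such run teaches almost nothing about it. Hence the support items already achieve what the stopped search would. The subspaces are used only in the analysis.

### 3.5 Additional Considerations

**Mixtures.** Suppose that $X$ is a known mixture of $c$ Gaussians with arbitrary means and covariances, and that the component of the query is hidden. Run Algorithm 1 for all components in parallel and merge their support sets and candidate lists. A copy that receives impossible answers stops. Applying Theorem 3.1 to the true component gives the same hit-rate guarantee at $c$ times the cost. The exponents are thus unchanged for $c=M^{o(1)}$.

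**General rankers.** Some distributional assumption is necessary. Take items $0,\dots,2n$ and independent uniform $j,z\in\{1,\dots,n\}$. Give item $0$ the score $j/(n+1)$, item $j$ the score $z/(n+1)$, item $n+z$ the score $1$, and all other items the score $0$. Two adaptive calls identify the best item. A fixed set of $m$ support items contains $j$ or $n+z$ with probability at most $m/n$, and otherwise its scores depend only on $j$. With $P'$ candidates, its hit rate is therefore at most $(m+P')/n$.

**Computational complexity.** Algorithm 1 needs only Gaussian conditioning and black-box runs of the search. Polynomially many samples estimate the final probabilities to accuracy $\varepsilon/M$, which costs $O(\varepsilon)$ in hit rate.

## 4 Conclusion & Future Research

For Gaussian rankers, we have determined the worst-case cost of fixing the support items, up to a factor $M^{o(1)}$. An adaptive search with $T$ calls and a short candidate list can always be replaced by a fixed support set and re-ranking at a cost of about $\sqrt{TM}$, and hierarchical rankers force this cost. For searches of subpolynomial cost, one further support round lowers the exponent from $1/2$ to $1/3$.

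**Limitations and directions for future research.** The upper bound is asymptotic. The threshold $M_0$ from our proof is far beyond practical database sizes, and we do not know whether $M^{o(1)}$ can be replaced by a polylogarithmic factor. We count ranker calls and do not bound the size of a network computing $f_Q$. We also assume that the score distribution is known and that the competing search uses no query features. Removing either assumption is a natural next step.

## A Theoretical Analysis

Logarithms are natural, and $\mathrm{MI}$ denotes mutual information. We often use that extra information rarely makes a true event much less likely. For an event $A$ and $\sigma$-fields $\mathcal G\subset\mathcal H$,

$$\mathbb P\big(\,\mathbb P(A\mid\mathcal H)<\delta\,\mathbb P(A\mid\mathcal G)\ \big|\ A\,\big)\le\delta. \tag{1}$$

Indeed, the event in (1) belongs to $\mathcal H$, and the integral of $\mathbb P(A\mid\mathcal H)$ over it is at most $\delta\,\mathbb P(A)$.

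### A.1 Proof of Theorem 3.4

**Preliminaries.** Call a probability measure *strongly log-concave* if its density with respect to $\gamma$ is log-concave. We use the following standard facts (Prékopa, 1973; Bakry et al., 2014; Ledoux and Talagrand, 1991; Lovász and Vempala, 2007, Lemma 5.5).

- Strong log-concavity is preserved by translations, marginals and the Ornstein–Uhlenbeck flow. It implies $\operatorname{Cov}\preceq\mathrm{Id}$ and Gaussian concentration for Lipschitz functions.
- The Langevin semigroup $e^{t\mathcal L}$ of a smooth strongly log-concave measure has Dirichlet form $\mathbb E|\nabla f|^2$ and is hypercontractive: $\|e^{t\mathcal L}f\|_2\le\|f\|_{1+e^{-2t}}$.
- (Log-Sobolev.) A probability measure $\nu=e^{-V}\gamma$ satisfies $H(\nu)\le\frac12\mathbb E_\nu|\nabla V|^2$.
- (Isoperimetry.) If $\gamma(\Omega)\ge e^{-\kappa}$ and $G\sim\gamma$, then $\mathbb P(\operatorname{dist}(G,\Omega)>\sqrt{2\kappa}+t)\le e^{-t^2/2}$ for $t\ge0$.
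- (Sudakov.) A set $\Xi$ with $\mathbb E\sup_{\xi\in\Xi}\langle\xi,G\rangle\le\omega$ has a Euclidean $1$-net of size $e^{O(\omega^2)}$.
- A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$. Consequently, its mean distance from any point is at least $\sigma/4$.

We first treat measures with no direction of very small variance. Write $\nu_W$ for the marginal of $\nu$ on $W$.

**Claim 1.** *Fix $\Lambda\ge1$. Let $\nu$ be strongly log-concave, with $H(\nu)+a(\nu)\le k$ and $\operatorname{Cov}\nu\succeq\Lambda^{-2}\mathrm{Id}$. Then there is a subspace $W$ with $\dim W\le e^{o(k)}$ and $H(\nu)-H(\nu_W)\le o(k)$ as $k\to\infty$. Both bounds depend only on $k$ and $\Lambda$.*

*Proof.* Let $b$ be the mean of $\nu$. Centering lowers $H(\nu)$ by $|b|^2/2$, and does the same to $H(\nu_W)$ if $b\in W$. Enlarging $W$ cannot decrease $H(\nu_W)$. We may therefore assume $b=0$ and add the mean to $W$ at the end.

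Put $a=a(\nu)$ and $\ell=\log k$. For $s\in(0,1)$, let

$$Y=\sqrt{1-s}\,Z+\sqrt s\,G,$$

where $Z\sim\nu$ and $G\sim\gamma$ are independent. Write the law of $Y$ as $\nu_s=e^{-V}\gamma$. The function $V$ is smooth and convex, and

$$\nabla^2V(y)=\tfrac{1-s}{s}\,\mathrm{Id}-\tfrac{1-s}{s^2}\operatorname{Cov}(Z\mid Y=y)\preceq\tfrac{1-s}{s}\,\mathrm{Id}. \tag{2}$$

Also $H(\nu_s)\le H(\nu)$, $a(\nu_s)=(1-s)a$ and $\operatorname{Cov}\nu_s\succeq\Lambda^{-2}\mathrm{Id}$. With $v=\nabla V(Y)$, integration by parts gives

$$\mathbb Ev=0,\qquad\mathbb E\langle v,Y\rangle=a(\nu_s),\qquad\mathbb E\nabla^2V(Y)=\mathbb E\,vv^{\top}+\mathrm{Id}-\operatorname{Cov}\nu_s. \tag{3}$$

**Step 1: the gradient lies in a set of small Gaussian width.** We bound the density from above, in the spirit of Fradelizi (1997). Averaging $V(x)\ge V(Y)+\langle v,x-Y\rangle$ and using $\mathbb EV(Y)=-H(\nu_s)$ gives

$$\inf V\ge\mathbb EV(Y)-a\ge-k. \tag{4}$$

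Let $\Omega=\{V\le1\}$. It contains $0$ by Jensen's inequality. Since $1=\int e^{-V}d\gamma\le e^k\gamma(\Omega)+e^{-1}$, we have $\gamma(\Omega)\ge e^{-2k}$. Thus $\Delta=\operatorname{dist}(G,\Omega)$ satisfies

$$\mathbb P(\Delta>2\sqrt k+t)\le e^{-t^2/2}. \tag{5}$$

Define $\psi(\xi)=|\xi|+\sup_{x\in\Omega}\langle\xi,x\rangle$. Comparing $G$ with its nearest point in $\Omega$, we get, for every $\rho\ge1$,

$$\langle\xi,G\rangle\le\rho\,\psi(\xi)+|\xi|(\Delta-\rho)_+. \tag{6}$$

We now bound $\mathbb E\psi(v)$. By convexity, $\sup_{x\in\Omega}\langle v,x\rangle\le1-V(Y)+\langle v,Y\rangle$, which has mean at most $1+k$.

Next, let $Y'$ be an independent copy of $Y$. The variable $V(Y')-V(Y)-\langle v,Y'-Y\rangle$ is nonnegative and has mean $a(\nu_s)\le k$. By (4), $\mathbb E|V(Y')-V(Y)|\le2a\le2k$. Hence $\mathbb E|\langle v,Y'-Y\rangle|\le3k$.

Given $Y$, the variable $\langle v,Y'\rangle$ is log-concave with standard deviation at least $|v|/\Lambda$. It follows that $\mathbb E|v|/(4\Lambda)\le3k$. Altogether,

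$$\mathbb E\psi(v)\le14\Lambda k. \tag{7}$$

**Step 2: a little noise removes little entropy.** Put $u(s)=\mathbb E|v|^2$ and $J(s)=u(s)/(1-s)$. The de Bruijn and Bakry–Émery identities for the Ornstein–Uhlenbeck flow read, in the variable $s$,

$$-\frac{d}{ds}H(\nu_s)=\frac{J(s)}2,\qquad-J'(s)=\frac{\mathbb E\|\nabla^2V(Y)\|_F^2}{(1-s)^2}.$$

Set $\eta_0=1/(k\ell^2)$ and $\eta=\ell^3/k$. We bound the integral of $J$ over $(0,\eta_0)$ and over $(\eta_0,\eta)$.

For the first interval, Gaussian integration by parts and (3) give

$$\mathbb E\langle v,G\rangle=\sqrt s\,\mathbb E\operatorname{tr}\nabla^2V(Y)\ge\sqrt s\,u.$$

Take $\rho=2\sqrt k+\sqrt{2\log(1/s)}$. By (5), $\mathbb E(\Delta-\rho)_+^2\le2s$. Then (6), (7) and the Cauchy–Schwarz inequality yield $\sqrt s\,u\le14\Lambda k\rho+\sqrt{2su}$. Therefore $u\le28\Lambda k\rho/\sqrt s+2$, and

$$\int_0^{\eta_0}J(s)\,ds=O(\Lambda k/\ell).$$

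For the second interval, (2) and (3) give $-J'\le(J+a)/s$. Hence $\phi(s)=s(J(s)+a)$ is nondecreasing, and

$$2H(\nu)\ge\int_\eta^1J(s)\,ds\ge\phi(\eta)\log(1/\eta)-a.$$

So $\phi(\eta)\le2k/\log(1/\eta)$, and

$$\int_{\eta_0}^{\eta}J(s)\,ds\le\phi(\eta)\log(\eta/\eta_0)=O(k\log\ell/\ell).$$

Adding the two integrals, we obtain

$$H(\nu)-H(\nu_\eta)=o(k). \tag{8}$$

**Step 3: the smoothed gradient is close to a small subspace.** From now on $s=\eta$, and all function norms are taken under $\nu_\eta$.

By (2), the function $|\nabla V|$ is $k$-Lipschitz. Concentration and (7) give $\|v\|_4=O(\Lambda k)$. Also $\mathbb P(\psi(v)>k^6)\le14\Lambda k^{-5}$. By the Cauchy–Schwarz inequality, $\mathbb E[|v|^2;\,\psi(v)>k^6]\le1$ for large $k$.

By (5) and (6), the set $\{\psi\le k^6\}$ has Gaussian width $O(k^{6.5})$. It therefore has a $1$-net of size at most $e^{\kappa}$, where $\kappa=k^{14}$. Round $v$ to this net when $\psi(v)\le k^6$, and to zero otherwise. We get

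$$\hat v=\sum_j\xi_j\mathbf 1_{E_j},\qquad|\xi_j|\le k^6,\qquad\|v-\hat v\|_2\le2,$$

with at most $e^\kappa$ disjoint sets $E_j$.

Let $\mathcal L$ be the Langevin generator of $\nu_\eta$, and choose $t$ with $e^{2t}=\kappa$. Hypercontractivity and Hölder's inequality give

$$\sum_j\|e^{t\mathcal L}\mathbf 1_{E_j}\|_2\le\sum_j\nu_\eta(E_j)^{\kappa/(\kappa+1)}\le e.$$

Let $\mathsf E$ be the spectral projection of $-\mathcal L$ onto $[0,d]$, where $d=k/\ell^2$. Since $\|\mathsf Ef\|_2\le e^{dt}\|e^{t\mathcal L}f\|_2$, the linear map $\theta\mapsto\mathsf E\langle\theta,\hat v\rangle$ from $\mathbb R^n$ to $L_2(\nu_\eta)$ has nuclear norm at most

$$\beta=e\,k^6\kappa^{d/2}=e^{O(k/\ell)}.$$

Let $W$ be the span of its top $\lceil\beta^2\rceil$ right singular vectors, or all of $\mathbb R^n$ if $n$ is smaller. The remaining singular values are at most $1/\beta$, so their squares sum to at most $1$. Writing $v^\perp=\Pi_{W^\perp}v$, we conclude that $\|\mathsf Ev^\perp\|_2\le3$.

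For the high frequencies, (2) and (3) give

$$\|(1-\mathsf E)v^\perp\|_2^2\le\frac{\mathbb E\|\Pi_{W^\perp}\nabla^2V\|_F^2}{d}\le\frac{\mathbb E\operatorname{tr}(\Pi_{W^\perp}\nabla^2V)}{d\eta}\le\frac{\|v^\perp\|_2^2+k}{\ell}.$$

Hence $\|v^\perp\|_2^2=O(k/\ell)$.

**Step 4: conclusion.** Apply the log-Sobolev inequality on each translate of $W^\perp$. This gives

$$H(\nu_\eta)-H((\nu_\eta)_W)\le\tfrac12\|v^\perp\|_2^2=o(k).$$

By data processing, $H((\nu_\eta)_W)\le H(\nu_W)$. Together with (8), this proves the claim. ∎

We now prove Theorem 3.4. Put $\alpha=\delta/5$ and define $\Lambda$ by $\log\Lambda=1+2/\alpha^2$.

**Removing directions of small variance.** Draw $Z\sim\nu$ and take noisy linear measurements of it as follows. After $j$ measurements, let $\gamma_j$ be the Gaussian posterior obtained from the prior $\gamma$. The actual posterior $\nu_j$ of $Z$ is $\gamma_j$ conditioned on $A$.

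If some linear functional $\theta$ has variance $1$ under $\gamma_j$ and variance $\sigma^2<\Lambda^{-2}$ under $\nu_j$, observe

$$y=\theta(Z)+\sigma\zeta,$$

with a fresh standard normal $\zeta$. Otherwise stop. Let $j_*$ be the number of measurements taken.

Let $H_j$, $a_j$ and $b_j$ be the relative entropy, variance deficit and mean of $\nu_j$, in coordinates where $\gamma_j$ is standard. Let $Q_j$ be the squared norm in those coordinates, and put

$$\Phi_j=2H_j+n-\mathbb E_{\nu_j}Q_j=2H_j-|b_j|^2+a_j.$$

Since $2H_j\ge|b_j|^2$, we have $\Phi_j\ge a_j\ge0$. Also $\Phi_0\le2k$.

Consider one measurement, conditionally on the past. Standardize $y$ under $\gamma_j$ to get $\tilde y$. Under $\nu_j$, this variable has some mean $c$ and variance $\lambda=2\sigma^2/(1+\sigma^2)\le2\Lambda^{-2}$.

The expected decrease of $H_j$ is the relative entropy of $\tilde y$, which is at least that of a Gaussian with the same two moments:

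$$\mathbb E[H_j-H_{j+1}]\ge\tfrac12(c^2+\lambda-1-\log\lambda)\ge\tfrac12c^2+\log\Lambda-1.$$

Factoring the joint Gaussian density in two ways gives the identity $Q_j(Z)+\zeta^2=Q_{j+1}(Z)+\tilde y^2$. Thus $n-\mathbb E_{\nu_j}Q_j$ increases in expectation by $c^2+\lambda-1\le c^2$.

Each measurement therefore lowers $\Phi_j$ by at least $4/\alpha^2$ in expectation. Both $\Phi_j$ and $H_j$ are nonnegative supermartingales, so

$$\mathbb Ej_*\le\alpha^2k/2,\qquad\mathbb E[H_{j_*}+a_{j_*}]\le3k.$$

Each measurement has signal-to-noise ratio one under $\nu_j$, so it carries at most $\frac12\log2$ of information about $Z$. By the chain rule, all measurements together carry at most $\alpha^2k/2$.

**A random subspace.** With probability at least $1-\alpha-\alpha^2/2$, we have $H_{j_*}+a_{j_*}\le3k/\alpha$ and $j_*\le k$. In that case, apply Claim 1 to $\nu_{j_*}$ in the coordinates of $\gamma_{j_*}$. Regard the resulting subspace as a space of linear functionals, and add the $j_*$ measured functionals to it. Call the result $\mathbf W$. In the remaining case, put $\mathbf W=\{0\}$.

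The density $d\gamma_{j_*}/d\gamma$ depends only on the measured functionals. In the first case, the conditional probability of $A$ given $\mathbf W$ is therefore the same under $\gamma_{j_*}$ as under $\gamma$. Claim 1 then says that $\dim\mathbf W\le e^{o(k)}$ and

$$\mathbb E_{\nu_{j_*}}\log(1/F_{\mathbf W})\le o(k).$$

Call a pair $(x,W)$ *good* if $\dim W\le e^{\alpha k}$ and $F_W(x)\ge e^{-\alpha k}$. By Markov's inequality, for large $k$,

$$\mathbb P\big((Z,\mathbf W)\text{ is good}\big)\ge1-2\alpha,\qquad\mathrm{MI}(Z;\mathbf W)\le\alpha^2k/2.$$

**A fixed subspace.** Let $\mathcal B$ be the set of points $x$ for which $(x,\mathbf W')$ is good with probability less than $e^{-\alpha k}$, where $\mathbf W'$ is an independent copy of $\mathbf W$.

An event with probability $p$ under a joint law and $p'$ under the product of its marginals satisfies $p\log(1/p')\le\mathrm{MI}+1$. Apply this to the event that the pair is good and $Z\in\mathcal B$. For large $k$, we get

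$$\nu(\mathcal B)\le2\alpha+\frac{\alpha^2k/2+1}{\alpha k}\le3\alpha.$$

Take $N_0=\lceil ke^{\alpha k}\rceil$ independent copies $W_1,\dots,W_{N_0}$ of $\mathbf W$. A point outside $\mathcal B$ forms a good pair with at least one of them, except with probability $e^{-k}$. Fix a realization for which the points with no good pair have $\nu$-measure at most $4\alpha$.

Let $W$ be the sum of those $W_l$ that have dimension at most $e^{\alpha k}$. By (1) and a union bound, $F_W\ge(\alpha/N_0)F_{W_l}$ for all these $l$, outside a set of $\nu$-measure $\alpha$. Hence, for large $k$,

$$F_W\ge\alpha e^{-\alpha k}/N_0\ge e^{-\delta k}$$

outside a set of $\nu$-measure $5\alpha=\delta$. Finally, $\dim W\le N_0e^{\alpha k}\le e^{\delta k}$. ∎

### A.2 Proof of Theorem 3.1

Let $\tau$ be the transcript of the search on the actual query, including its random seed. This run is used only in the analysis. By repeating calls, we may assume that the search makes exactly $T$ of them.

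The next claim analyzes one round. The vector $w$ will be a noisy version of the certificate from Theorem 3.4.

**Claim 2.** *Let $(g,w)$ be jointly Gaussian, and let $X$ be an affine function of $g$. Suppose that $w\in\mathbb R^D$ has nonsingular covariance, $1\le D\le e^k$, and $\mathrm{MI}(w;g)\le5Dk$. Let $A$ be an event determined by $g$ with $\mathbb P(A)\ge e^{-2k}$, and let $4e^{-k}\le\delta<1$. Let $U$ be the set of items called in $N\ge640LD^3k^3/\delta$ independent replays. Then, conditionally on $A$, with probability at least $1-6\delta$,*

$$\mathbb P(A\mid U,X_U)\ \ge\ \frac{\delta^4}{8}\;\mathbb P(A\mid w)\;\min\{\mathbb P(A\mid\tau),\ L\,\mathbb P(A)\}.$$

*Proof.* **Step 1: stopping the search.** To avoid overshoot, we reveal the answers continuously. Standardize each answer by its conditional mean and variance given the past, using a fresh standard normal if that variance is zero. These innovations are independent standard normals. Interpolating their partial sums by independent Brownian bridges gives a Brownian motion on $[0,T]$.

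Let $\mathcal G_t$ be generated by the seed and this motion up to time $t$. The martingale $\mathbb P(A\mid\mathcal G_t)$ is continuous, starts at $\mathbb P(A)$, and ends at $\mathbb P(A\mid\tau)$. Let $t_*$ be the first time it reaches $L\,\mathbb P(A)$, or $T$ if it never does. Then

$$\min\{\mathbb P(A\mid\tau),\,L\,\mathbb P(A)\}\le\mathbb P(A\mid\mathcal G_{t_*})\le L\,\mathbb P(A). \tag{9}$$

Let $S$ be the set of items in the first $\lceil t_*\rceil$ calls. A call is chosen before its answer begins to be revealed, so $S$ is $\mathcal G_{t_*}$-measurable. By (9), the law of $S$ given $A$ is at most $L$ times its unconditional law.

**Step 2: one more run says little about $w$.** For deterministic sets of items, put $\iota(S\mid S')=\mathrm{MI}(w;X_S\mid X_{S'})$. Stop each replay by the rule of Step 1. This gives independent copies $S_1,\dots,S_N\subset U$ of $S$. By the chain rule,

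$$\sum_{j<N}\iota(S_{j+1}\mid S_1\cup\dots\cup S_j)\le5Dk.$$

So for some deterministic $j<N$, the set $U'=S_1\cup\dots\cup S_j$ satisfies $\mathbb E\,\iota(S\mid U')\le5Dk/N$. The replays are independent of the actual run, so Step 1 gives $\mathbb E[\iota(S\mid U')\mid A]\le5DkL/N$. With $\iota_0=1/(128D^2k^2)$, we obtain

$$\mathbb P\big(\iota(S\mid U')>\iota_0\ \big|\ A\big)\le\delta. \tag{10}$$

**Step 3: the density of $w$ barely changes.** Let $\mathcal H$ be generated by the replays and $X_{U'}$. Let $\mathcal H'$ contain, in addition, the first $\lceil t_*\rceil$ answers of the actual run and all its auxiliary randomness. Then $\mathcal G_{t_*}\subset\mathcal H'$.

Given $\mathcal H$, choose coordinates in which $w$ is standard normal. Calls and stopping decisions depend only on observed answers and independent randomness. Hence, given $\mathcal H'$, the vector $w$ is Gaussian, with some mean $b$ and covariance $\Gamma\preceq\mathrm{Id}$. Moreover, $-\frac12\log\det\Gamma=\iota$, where $\iota=\iota(S\mid U')$. Writing $p(w\mid\cdot)$ for conditional densities, we have

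$$\log\frac{p(w\mid\mathcal H')}{p(w\mid\mathcal H)}\le\iota+\tfrac12|w|^2-\tfrac12|w-b|^2\le\iota+\langle w,b\rangle.$$

For each coordinate $l$, we have $1-\Gamma_{ll}\le2\iota$. For real $\lambda$, the tower property gives $\mathbb E[e^{\lambda b_l+\lambda^2\Gamma_{ll}/2}\mid\mathcal H]=e^{\lambda^2/2}$. Therefore $\mathbb E[e^{\lambda b_l};\,\iota\le\iota_0]\le e^{\lambda^2\iota_0}$.

By Chernoff's bound, outside an event of probability $4De^{-4k}$, the condition $\iota\le\iota_0$ implies

$$|w_l|\le\sqrt{8k}\quad\text{and}\quad|b_l|\le4\sqrt{k\iota_0}\qquad\text{for all }l.$$

These bounds give $\langle w,b\rangle\le1$. Conditionally on $A$, the exceptional event has probability at most $4e^{-k}\le\delta$. Together with (10), this shows that

$$p(w\mid\mathcal H')\le8\,p(w\mid\mathcal H) \tag{11}$$

with probability at least $1-2\delta$ given $A$.

**Step 4: Bayes' rule.** Given $A$, the ratio $p(w\mid A,\mathcal H)/p(w\mid A,\mathcal H')$ has mean at most $1$. It therefore exceeds $1/\delta$ with probability at most $\delta$. When it does not, and (11) holds,

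$$\frac{\mathbb P(A\mid\mathcal H)}{\mathbb P(A\mid w,\mathcal H)}=\frac{p(w\mid\mathcal H)}{p(w\mid A,\mathcal H)}\ge\frac\delta8\,\frac{p(w\mid\mathcal H')}{p(w\mid A,\mathcal H')}=\frac\delta8\,\frac{\mathbb P(A\mid\mathcal H')}{\mathbb P(A\mid w,\mathcal H')}\ge\frac\delta8\,\mathbb P(A\mid\mathcal H').$$

By (1), each of the following fails with probability at most $\delta$ given $A$:

$$\mathbb P(A\mid U,X_U)\ge\delta\,\mathbb P(A\mid\mathcal H),\quad\mathbb P(A\mid w,\mathcal H)\ge\delta\,\mathbb P(A\mid w),\quad\mathbb P(A\mid\mathcal H')\ge\delta\,\mathbb P(A\mid\mathcal G_{t_*}).$$

For the first inequality, note that conditioning also on the replays does not change $\mathbb P(A\mid U,X_U)$. Combining these bounds with (9) proves the claim. ∎

Now fix

$$\varepsilon_0=\frac{\varepsilon}{20},\qquad k=\frac{3\log M}{\varepsilon_0},\qquad\delta=\frac{\varepsilon\varepsilon_0}{12r},$$

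so that $e^{4r\delta k}=M^\varepsilon$. Call a convex set *simple* if $\gamma$ conditioned on it satisfies $H+a\le k$. Let $\mathcal F_j$ be generated by the replays and observed scores of the first $j$ rounds of Algorithm 1.

**Claim 3.** *Let $M$ be large enough in terms of $r$ and $\varepsilon$, and let $A$ be simple. Conditionally on $g\in A$, with probability at least $1-\varepsilon_0$,*

$$\mathbb P(A\mid\mathcal F_r)\ge M^{-\varepsilon/2}\min\{\mathbb P(A\mid\tau),\ L^r\gamma(A)\}.$$

*Proof.* Take $W$ from Theorem 3.4. Let $w_0\in\mathbb R^D$ be the coordinates of $g$ in $W$, and regard $F_W$ as a function $F(w_0)$. If $W=\{0\}$, use one dummy coordinate. Put

$$w=w_0+e^{-4k}\zeta,$$

with independent standard Gaussian noise $\zeta$. Then $\mathrm{MI}(w;g)=\frac D2\log(1+e^{8k})\le5Dk$.

We check that this noise is harmless. The function $F$ is log-concave with values in $[0,1]$, so it has total variation at most $2$ on every line. Perturbing one coordinate at a time gives $\mathbb E|F(w_0)-F(w)|\le De^{-4k}$. Since $\mathbb P(A\mid w)=\mathbb E[F(w_0)\mid w]$, it follows that

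$$\mathbb E\,|F(w_0)-\mathbb P(A\mid w)|\le2De^{-4k}.$$

Recall that $\gamma(A)\ge e^{-k}$. By Theorem 3.4 and Markov's inequality, $\mathbb P(A\mid w)\ge\frac12e^{-\delta k}$ with probability at least $1-2\delta$ given $A$.

Write $p_j=\mathbb P(A\mid\mathcal F_j)$ and consider round $j$. By (1), except with probability $3\delta$ given $A$,

$$p_{j-1}\ge\delta e^{-k}\ge e^{-2k},\qquad\mathbb P(A\mid w,\mathcal F_{j-1})\ge\delta\,\mathbb P(A\mid w),\qquad\mathbb P(A\mid\tau,\mathcal F_{j-1})\ge\delta\,\mathbb P(A\mid\tau).$$

Given $\mathcal F_{j-1}$, the pair $(g,w)$ is jointly Gaussian and its mutual information is still at most $5Dk$. The replays of round $j$ are drawn from this conditional law. Also $N\ge Le^{4\delta k}\ge640LD^3k^3/\delta$ for large $M$.

Claim 2 therefore applies to the conditional law whenever $p_{j-1}\ge e^{-2k}$. Except with a further probability $6\delta$,

$$p_j\ge\frac{\delta^6}{16}e^{-\delta k}\min\{\mathbb P(A\mid\tau),Lp_{j-1}\}\ge e^{-2\delta k}\min\{\mathbb P(A\mid\tau),Lp_{j-1}\}.$$

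Induction on $j$ gives the claim. The total failure probability is at most $(2+9r)\delta\le\varepsilon_0$. ∎

It remains to cover the event $i\in\mathrm{Best}_K$ by simple convex sets.

**Convex cells.** Let $B$ be a random subset of $I$ that contains each item independently with probability $1/K$, independently of everything else. Let $A_{i,B}$ be the set of $g$ for which $i$ outranks every item of $B\setminus\{i\}$. This set is convex.

For nonempty $B$, the cells with $i\in B$ partition the space. Let $\pi_i$, $\nu_i$ and $b_i$ be their masses, conditional laws and barycenters, omitting null cells. The law of total variance gives

$$\sum_i\pi_i\,a(\nu_i)=\sum_i\pi_i|b_i|^2\le2\sum_i\pi_iH(\nu_i)\le2\log M.$$

So the average of $H+a$ is at most $3\log M$, and the cells that are not simple have total mass at most $\varepsilon_0$.

The set $A_{i,B}$ does not depend on whether $i\in B$. Averaging over $B$ therefore gives

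$$\mathbb E_B\sum_{i\in I}\gamma(A_{i,B})\le K,\qquad\mathbb E_B\sum_{i\in I:\ A_{i,B}\text{ not simple}}\gamma(A_{i,B})\le\varepsilon_0K. \tag{12}$$

**Few cells are overlooked.** Let $C$ be the candidate set of the search, and put

$$\vartheta=\frac{\varepsilon_0K\,M^{-\varepsilon/2}}{P+M/L^r}.$$

Say that $i$ is *overlooked for $B$* if $i\in C$, $g\in A_{i,B}$ and $\mathbb P(A_{i,B}\mid\mathcal F_r)<\vartheta$. Here $B$ is held fixed in the conditional probability. An overlooked item falls into one of four cases:

1. $A_{i,B}$ is not simple;
2. $\gamma(A_{i,B})<\varepsilon_0K/M$;
3. $\mathbb P(A_{i,B}\mid\tau)<\varepsilon_0K/P$;
4. $A_{i,B}$ is simple and the inequality of Claim 3 fails.

Each case contributes at most $\varepsilon_0K$ overlooked items in expectation. For cases 1 and 4, this follows from (12) and Claim 3. For case 2, sum over the $M$ items. For case 3, condition on $\tau$ and sum over the at most $P$ items of $C$. The expected number of overlooked items is thus at most $4\varepsilon_0K$.

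**The candidate list.** Let $\operatorname{rk}(i)$ be the rank of item $i$, and define

$$\tilde p_i=\mathbb E_B\,\mathbb P(A_{i,B}\mid\mathcal F_r)=\mathbb E\big[(1-1/K)^{\operatorname{rk}(i)-1}\,\big|\,\mathcal F_r\big],\qquad C'=\{i:\tilde p_i\ge\vartheta/6\},$$

with $0^0=1$. Since $\sum_i\tilde p_i\le K$, we have $|C'|\le6K/\vartheta$. Hence $|C'|\le P'$ for large $M$.

Suppose that $i\in C\cap\mathrm{Best}_K$ but $i\notin C'$. Over the choice of $B$, the event $g\in A_{i,B}$ has probability at least $(1-1/K)^{K-1}\ge1/e$. By Markov's inequality, the event $\mathbb P(A_{i,B}\mid\mathcal F_r)\ge\vartheta$ has probability less than $1/6$. So $i$ is overlooked with probability at least $1/e-1/6>1/5$. Consequently,

$$\mathbb E\,\big|(C\cap\mathrm{Best}_K)\setminus C'\big|\le20\varepsilon_0K=\varepsilon K.$$

Thus $C'$ has hit rate at least $h-\varepsilon$. The list of Algorithm 1 maximizes the conditional expected number of hits among all lists of size $P'$, so its hit rate is at least as large. ∎

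### A.3 Proof of Theorem 3.3

**The ranker.** We use a generalized random energy model (Derrida, 1985). The items are the $M$ leaves of a tree in which all nodes of a level have the same number of children. There are $r$ special levels. The $j$-th has $L^j$ nodes, each with $T$ children. All other internal nodes have two children. The assumptions on $T$, $L$ and $M$ ensure that such a tree exists.

Give the edges independent standard normal weights. The score of a leaf is $\sum_t\rho^tg_t$, where $g_t$ is the weight of the $t$-th edge on its path from the root. The *greedy path* starts at the root and always takes the heaviest child edge. Let $z$ be its leaf.

For sufficiently small $\rho>0$, the following holds with probability at least $1-\varepsilon$. At every node, each leaf below the heaviest child edge outranks each leaf below the other child edges. On this event $z$ is the best item. A search finds it by descending from the root and calling one leaf below each child, which takes at most $rT+2\log_2M$ calls.

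**Methods with few rounds.** Let $u_0$ be the root, let $u_j$ be the node of the greedy path on the $j$-th special level, and let $c_j$ be the next node of the path.

Define a decoy score vector $X^{(j)}$ as follows. Replace the weight of the edge $u_jc_j$ by a fresh standard normal conditioned to be smaller than the old weight, and resample all weights below $c_j$.

Given the old maximal weight, the child edges of $u_j$ in the decoy are independent and identically distributed, whichever child is $c_j$. The earlier decoys use none of the original weights below $u_j$. Hence, given $u_j$ and $X^{(1)},\dots,X^{(j)}$, the continuation of the greedy path below $u_j$ is uniform.

Run the given method, answering its $j$-th round from $X^{(j)}$. The calls of round $j$ depend only on the earlier decoys and the method's own randomness. Given these and $u_{j-1}$, the node $c_j$ is uniform among $LT$ nodes with disjoint subtrees. So round $j$ calls a leaf of the subtree of $c_j$ with probability at most $m/(LT)$.

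If this happens in no round, all answers agree with the true scores, and the decoy run coincides with the actual run. Finally, given $u_r$ and all decoys, $z$ is uniform among $M/L^r$ leaves. The list of the decoy run therefore contains $z$ with probability at most $P'L^r/M$. Adding these probabilities, and the probability that $z$ is not the best item, proves the theorem. ∎
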